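# On the Convergence Time of Tsetlin Machines for the n-Bit XOR Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tsetlin Machine (TM) converges almost surely on two-bit XOR if it has $T$ clauses for each sub-pattern, where $T$ is the voting target. This article determines how far that guarantee can be made efficient on $n$-bit XOR, which has $K=2^{n-1}$ sub-patterns. Fix $T$ and the number of automaton states, and sample uniformly. With $KT$ clauses, the TM converges almost surely, but with high probability it needs $\exp(2^n/\mathrm{poly}(n))$ samples for every granularity $s\ge 1+1/n$. This is exponential in the size of the whole truth table. The bound persists with $K/\mathrm{poly}(n)$ spare clauses, and it extends to every operator whose positive inputs are pairwise non-adjacent. Both the exponent and the number of spare clauses are optimal up to $\mathrm{poly}(n)$ factors. In particular, $K\,\mathrm{poly}(n)$ clauses and a suitable $s$ give convergence within $2^{O(n)}$ samples.

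## 1 Introduction

The Tsetlin Machine [1] learns a collection of conjunctive clauses, with one finite automaton for each literal of each clause. Clauses are shared out among sub-patterns by a voting target $T$. Once a positive input collects $T$ votes, it stops generating feedback.

Jiao, Zhang, Granmo and Abeyrathna [2] studied this mechanism on two-bit XOR and obtained almost sure convergence for $m$ clauses when $T\le m/2$. They also observed that a clause can leave a blocked sub-pattern while the other sub-pattern is being trained. Over an infinite horizon this does no harm, because the loss is eventually repaired.

Related analyses cover IDENTITY and NOT [3], and AND and OR [4]. Zhang, Jiao and Granmo [5] extend the theory to $k$ bits and to noisy data, and Belaid et al. [6] prove convergence to conjunctions for a modified learning rule. These results concern the infinite-time limit. To our knowledge, no earlier work bounds the convergence time in terms of the number of sub-patterns.

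**Paper Contributions.** For $K$ sub-patterns, the condition of [2] becomes $T\le m/K$. We show that this condition cannot give an efficient guarantee, because the losses observed in [2] almost never cease for all sub-patterns at once. For $n$-bit XOR, with $T$ and the automaton size fixed, the results are as follows.

| Clauses $m$ | Setting | Convergence time | Theorem |
|---|---|---|---|
| $m\le n^{c}K$ | $T=1$, $s\ge n$, any sampling rule | at least $n^{\Omega(K)}$ | 1 |
| $m\le KT+K/\mathrm{poly}(n)$ | every $s\ge1+1/n$, uniform samples | at least $\exp(K/\mathrm{poly}(n))$ | 2 |
| $m=KT$ | $s=K^5$, uniform samples | at most $\exp(O(n^2K))$ | 3 |
| $m=K\,\mathrm{poly}(n)$ | $s=K^5$, uniform samples | at most $K^8$ | 3 |

The lower bounds hold with high probability and the upper bounds in expectation.

**Paper Organization.** Section 2 fixes the model. Section 3 treats the simplest voting target, then general targets, and then the matching upper bounds. Section 4 concludes, and the Appendix proves a standard concentration inequality.

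## 2 Review of the Tsetlin Machine

We use the positive-polarity machine of [2].

### 2.1 Tsetlin Automata and Clauses

There are $m$ clauses over $n$ variables. In each clause, each of the $2n$ literals has a *level* in $\{1-N,\dots,N\}$, which is the state of its automaton. The literal is included if its level is at least 1. Moves out of the range are ignored, and $1-N$ is called the *floor*. The initial levels are independent and uniform on the Exclude states $\{1-N,\dots,0\}$.

A clause *fires* on $x$ if all its included literals are true at $x$. During training, an empty clause fires everywhere. We write $v(x)$ for the number of clauses that fire on $x$.

### 2.2 The Training Process

Step $t$ presents a correctly labelled input $X_t$. Time $t$ refers to the state after that step.

**Type I Feedback.** If $X_t$ is positive, each clause is selected independently with probability
$$u_t=\frac{T-\min(T,v(X_t))}{2T}\le\frac12 .$$
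Each literal of a selected clause is *struck* independently with probability $1/s$.

- If the clause does not fire, its struck literals move down one level.
- If it fires, it is *reinforced*. Its unstruck true literals move up, and its struck false literals move down.

**Type II Feedback.** If $X_t$ is negative, each clause is selected independently with probability $(T+\min(T,v(X_t)))/(2T)\ge 1/2$. A selected clause that fires is *lifted*: all its literals that are false at $X_t$ move up. For these steps we set $u_t=0$.

A step is *effective* if $u_t>0$. Fewer than $T$ clauses fire in an effective step. Given the past and $X_t$, each literal is struck with probability $\lambda_t=u_t/s$. The *clock* of an interval is
$$\Lambda(a,b]=\sum_{a<t\le b}\lambda_t .$$

### 2.3 Separated Operators and the Convergence Time

An operator is *separated* if no two positive inputs differ in exactly one bit. Let $K$ be its number of positive inputs, and put $M=2^n$. The $n$-bit XOR operator is separated, with $K=M/2$.

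A clause is in one of three conditions:

- It is *settled at $x$* if $x$ is positive and the clause includes exactly the $n$ literals true at $x$.
- It is *dead* if some variable is *contradictory*, meaning that both its literals are included.
- Otherwise it is *open*.

For a separated operator, every open clause fires on a negative input. If it also fires on a positive $x$, it has a variable with no included literal, so it fires on a negative neighbour of $x$.

The *convergence time* $\tau$ is the first time at which every positive input has at least $T$ settled clauses. This is the event used in [2], and after it Type I Feedback never occurs again. If $m<KT$ then $\tau=\infty$, so we assume $R:=m-KT\ge0$. At time $\tau$, at most $R$ clauses are unsettled.

## 3 Bounds on the Convergence Time for the XOR Operator

We begin with a way in which a clause becomes useless. If the two literals of a variable have levels $a$ and $a'$, call $\min(a,1)+\min(a',1)$ the *weight* of the variable. The weight lies in $[2-2N,2]$, and it equals 2 exactly when the variable is contradictory. A lift raises every weight by one. Only a strike can lower a weight, and by at most one. We will use two facts.

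**(F1)** A clause that receives $k$ strikes in an interval receives at most $2N+k$ lifts in it.

**(F2)** A clause that is not struck loses no included literal. If it is dead or settled, it remains so.

In the analysis we may *mark* a clause, choosing as its *guard* a variable of weight at least $2-N$. Any variable with an included literal qualifies. The clause is *intact* until it is reinforced or a literal of its guard is struck. An intact clause is *doomed* if one of the following holds:

- Its guard is contradictory.
- For some other variable, each of the two literals either was at the floor at marking or has been struck at least $2N-1$ times since.

Put $H=4N-2$, the number of strikes needed in the second case.

**Lemma 1.** *An intact clause has received at most $N$ lifts since marking. A doomed clause is not settled as long as it stays intact.*

*Proof.* The weight of the guard never falls, so the guard is contradictory after at most $N$ lifts. The clause then stays dead and receives no more lifts.

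Otherwise there have been at most $N-1$ lifts and no other upward moves. A literal that has been at the floor since marking therefore has level at most 0. A literal that has not, but has been struck at least $2N-1$ times, has level at most $N-(2N-1)+(N-1)=0$. Hence some variable has no included literal. ∎

### 3.1 The Simplest Voting Target

The first configuration analysed in [2] has $T=1$. In this case no clause fires in an effective step, so no clause is ever reinforced.

**Theorem 1.** *Fix $N$, put $\alpha=1/(10N)$, and let $n$ be sufficiently large. Consider a separated operator with $K\ge2$, and let $T=1$, $s\ge n$ and $m\le n^\alpha K$. For any sampling rule, even one that sees the state of the machine,*
$$P\big(\tau\le n^{\alpha K/5}\big)\le n^{-\alpha K/5}.$$

*Proof.* Every effective step has $u_t=1/2$. We can therefore draw the selections and strikes of the first, second, … effective steps independently in advance. Put $g=n^{-2\alpha}$ and $W=\lceil2gs\rceil$.

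Consider a block of $W$ consecutive effective steps. Just before the first of them, every clause is non-empty. Mark each clause, using a variable with an included literal as its guard. The guard is struck in the block with probability at most $W/s\le3g$.

Except with probability $e^{-\Omega(gs)}$, the clause is selected at least $\lfloor gs/2\rfloor$ times. In that many selections, each literal is independently struck at least $2N-1$ times with probability $\Omega(g^{2N-1})$. Since $ng^H\ge n^{1/5}$, this happens to both literals of some non-guard variable, except with probability $e^{-\Omega(n^{1/5})}$.

Thus, given the past, the clauses *escape* being doomed at the end of the block independently, each with probability at most $4g$. If at least $W$ effective steps occur by time $\tau$, Lemma 1 shows that at least $K$ clauses escape in the last $W$ of them.

Suppose instead that fewer than $W$ effective steps occur by time $\tau$.

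- If $N\ge2$, then except with probability $e^{-\Omega(n)}$ a clause starts with one variable at levels $(0,0)$ and another with both literals at the floor. With the first as guard, it is doomed at time 0.
- If $N=1$, nothing happens until the first negative sample $z$. That sample turns every clause into the minterm of the complement $\bar z$. Mark each clause with guard $x_1$. While it is intact, a lift kills it, so it can be settled only at $\bar z$.

Here say that a clause escapes if it lacks the required initial levels, or if its guard is struck in the first $W$ effective steps. These events are again independent, each has probability at most $4g$, and at least $K-1$ of them must occur.

A union bound over blocks gives
$$P(\tau\le t)\le(t+1)\binom m{K-1}(4g)^{K-1}\le(t+1)(22n^{-\alpha})^{K-1}.$$
Take $t=n^{\alpha K/5}$ and use $K-1\ge K/2$. ∎

### 3.2 General Voting Targets and Granularities

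For $T\ge2$, reinforcement can rescue a doomed clause. In this subsection the operator is separated, the samples are independent and uniform, and $s\ge1+1/n$.

Let $B$ be a sufficiently large absolute integer constant, and put
$$\omega=B^{N^2}n^3T,\qquad r=8N,\qquad Q=K\omega^{-r^2}.$$
Assume $Q\ge1$ and $R\le Q$. In particular, $m\le 2KT$. The proofs also use
$$L=\omega^2Q,\quad \kappa=6^{-N-1},\quad \beta=(1-1/s)^2\ge(n+1)^{-2},\quad \gamma_0=\omega^{-1},\quad\gamma_1=\omega^{-2r-3},$$
and $\Delta_i=K(\gamma_i/\omega)^{H+1}$. Explicitly,
$$\Delta_0=K\omega^{2-r},\qquad \Delta_1=\omega^4Q\le K\omega^{-2r}.$$

A *stage of size $\gamma$* starting at time $b$ ends at the first time $b'$ with $\Lambda(b,b']\ge\gamma$. A *family* for the stage is a set of marked clauses, each enrolled while intact at a stopping time in $[b,b']$. At a given time, let

- $A$ be the number of clauses enrolled so far,
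- $U$ be the number of those that are still intact,
- $V$ be the number that ceased to be intact by being reinforced while settled.

Our probabilistic tool is a standard martingale inequality (cf. Freedman [7]), proved in the Appendix. Let $\xi_k\in[0,c]$ be adapted, with conditional means $p_k$. With probability at least $1-2e^{-L}$, all partial sums satisfy
$$\sum\xi_k\le1.1\sum p_k+11cL,\qquad \sum p_k\le1.1\sum\xi_k+11cL.\tag{1}$$
We apply it either *stepwise* or *clausewise*. In the latter case, each step reveals $X_t$ first and then the coins of the clauses one at a time.

Every sequence to which we apply (1) is determined by a rule given below and a deterministic starting time at most $e^Q$. There are $O(N^2)\le\omega$ such sequences per starting time. Call a run *regular* if (1) holds for all of them. A run is irregular with probability at most $2\omega(e^Q+1)e^{-L}\le e^{-Q}$.

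The following lemmas concern regular runs and the families and stopping times constructed in the proofs.

**Lemma 2.** *Throughout a stage of size at most $1/100$, a family satisfies $U+V\ge\kappa A-35nTL$.*

**Lemma 3.** *Suppose at least $\omega\Delta_1$ clauses are doomed at a stopping time $b$. Then more than $R$ clauses are unsettled at every time $t\ge b$ with $\Lambda(b,t]\le H$.*

**Lemma 4.** *Let $i\in\{0,1\}$ and $a\le e^Q$. Suppose step $a+1$ is effective, and $H$ consecutive stages of size $\gamma_i$ starting at $a$ end at time $a'$. Then at least $\omega\Delta_1$ clauses are doomed at time $a'$, provided that either*

*(a) at most $\Delta_i$ clauses are reinforced while settled during $(a,a']$, or*

*(b) $a'-a\le M/\omega$.*

**Lemma 5.** *If $\tau<\infty$, then $\Lambda(0,\tau]>H$.*

**Theorem 2.** *Consider a separated operator under uniform sampling. Let $s\ge1+1/n$ and $Q=K/(B^{N^2}n^3T)^{64N^2}$. If $Q\ge1$ and $m\le KT+Q$, then*
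$$P(\tau\le e^Q)\le e^{-Q}.$$

The statements fit together as follows. Lemma 2 says that reinforcing unsettled clauses cannot rescue a whole family, because negative neighbours are sampled just as often as positive inputs. Lemma 3 concludes that doomed clauses linger. Lemma 4 says that doomed clauses keep appearing unless many settled clauses are reinforced, and Lemma 5 excludes convergence at the very start.

Many settled clauses must therefore be reinforced shortly before $\tau$. Each such reinforcement shows that a sub-pattern still lacks a vote. The proof of Theorem 2 shows that the missing votes cannot all arrive in time.

#### 3.2.1 Proof of Lemma 2

Let $A_k$ count the members that have received at least $k$ lifts since enrolment while intact. Then $A_0=A$, and $A_{N+1}=0$ by Lemma 1. An intact member with exactly $k$ such lifts is in *class $k$*.

Let $G_k$ count the members that leave class $k$ through a strike on the guard. Let $O_k$ count those that leave it by being reinforced while open. Then
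$$A_k\le A_{k+1}+G_k+O_k+U+V.\tag{2}$$

A guard is struck at step $t$ with probability at most $\min(2\lambda_t,1/2)$. The steps of the stage other than the last have total clock below $1/100$, so these probabilities sum to at most $0.52$. Applied clausewise, (1) gives
$$G_k\le0.6A_k+11L.$$

Before step $t$, let $\mathcal P_t$ be the set of pairs $(C,x)$ such that $C$ is an open member of class $k$, $x$ is positive, $v(x)<T$, and $C$ fires on $x$. The increment of $O_k$ is at most $T$, and its conditional mean is at most $|\mathcal P_t|/(2M)$.

For each such $C$, fix a variable with no included literal. Flipping that bit maps $(C,x)$ injectively to a pair $(C,z)$, where $z$ is negative and $C$ fires on $z$. Each $z$ occurs in at most $nT$ image pairs, since it has $n$ neighbours and each contributes fewer than $T$.

Count the image pairs for which $X_t=z$ and $C$ is selected. This count is at most $nT$ and has conditional mean at least $|\mathcal P_t|/(2M)$. It is also at most the increment of $A_{k+1}$. Two stepwise applications of (1) give
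$$O_k\le1.1\,(1.1A_{k+1}+11nTL)+11TL.$$

Substituting into (2) yields $A_k\le6A_{k+1}+3(U+V+35nTL)$. Iterating from $k=N$ down to 0 gives $A\le6^{N+1}(U+V+35nTL)$. ∎

#### 3.2.2 Proof of Lemma 3 and Lemma 4

For Lemma 3, the time $t$ lies within the first $100H+1$ stages of size $1/100$ after $b$. At the start of each stage, enrol the doomed clauses that are still intact. By Lemma 1, $V=0$. By Lemma 2, the number still doomed at time $t$ is at least
$$\kappa^{100H+1}\omega\Delta_1-70nTL>R .$$
None of them is settled. ∎

For Lemma 4, let $S_0$ be the set of non-empty clauses at time $a$. Since step $a+1$ is effective, $|S_0|\ge m-T+1\ge K$. Mark each of these clauses, with a guard that has an included literal, and choose one other variable $x_j$. The *target* of the clause is $x_j$ in the first $2N-1$ stages and $\neg x_j$ in the remaining $2N-1$.

Stage $h$ uses two families. The first is $S_{h-1}$, enrolled at the start of the stage. A member of $S_{h-1}$ joins the second after the first step of the stage in which its target is struck and it stays intact. Let $S_h$ be the set of intact members of the second family at the end of the stage. Every member of $S_H$ is doomed.

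Under (a), each family has $V\le\Delta_i$. Under (b), a settled clause is reinforced with probability at most $1/(2M)$ per step, and at most $T$ clauses are reinforced in a step. A stepwise application of (1) then gives $V\le1.1A/(2\omega)+11TL$. In both cases Lemma 2 implies
$$U\ge\kappa A/2-2\Delta_i.\tag{3}$$

Let $U'$ be the final value of $U$ for the first family, and let $A''$ be the final value of $A$ for the second. At every effective step of the stage, at least $U'-A''-T$ members of $S_{h-1}$ are intact, do not fire, and have not joined the second family. Each joins with probability $\beta\lambda_t$. Applied clausewise, (1) gives
$$\beta\gamma_i(U'-A''-T)\le1.1A''+11L,$$
so $A''\ge\beta\gamma_iU'/3-\Delta_i$. Using (3) for both families,
$$|S_h|\ge\frac{\kappa^2\beta\gamma_i}{12}|S_{h-1}|-5\Delta_i\ge\frac{\gamma_i}{\omega}|S_{h-1}|-5\Delta_i .$$
Therefore $|S_H|\ge(\gamma_i/\omega)^HK-10\Delta_i\ge(\omega^2-10)\Delta_i\ge\omega\Delta_1$. ∎

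#### 3.2.3 Proof of Lemma 5

We first record a clausewise consequence of (1). For $a\le e^Q$ and $t\ge a$,
$$\#\{\text{strikes in }(a,t]\}\le3nm\,\Lambda(a,t]+22nL.\tag{4}$$

Let $N\ge2$. With probability $N^{-4}$, a clause starts with variable $x_1$ at levels $(0,0)$ and both literals of $x_2$ at the floor. With guard $x_1$, it is doomed. By (1), there are at least $m/(2N^4)\ge\omega\Delta_1$ such clauses, and Lemma 3 applies with $b=0$.

Let $N=1$. Nothing happens until the first negative sample $z$, which turns every clause into the minterm of $\bar z$. Call a clause *fresh* if it has never been struck. From then on, a fresh clause is either that minterm or, after another lift, includes all literals.

Consider the stage of size $\gamma_0$ starting at time 0. By (4), at least $3m/4$ clauses are fresh at all times before it ends. These can be settled only at $\bar z$, and $(K-1)T>m/4$. Hence $\tau$ does not precede the end of the stage.

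Mark a fresh clause with guard $x_1$, and enrol it, after a step in which it does not fire, its literal of $\bar z$ in variable $x_2$ is struck, and variable $x_1$ is not struck. The clause is then doomed: either its guard is contradictory, or both literals of $x_2$ are at the floor. At the end of the stage, (1) gives
$$\beta\gamma_0(3m/4-T)\le1.1A+11L,$$
so $A\ge\beta\gamma_0K/2$. By Lemma 2 with $V=0$, at least $K/\omega^2\ge\omega\Delta_1$ clauses are doomed at that time. Lemma 3 completes the proof. ∎

#### 3.2.4 Proof of Theorem 2

Suppose that a regular run has $\tau\le e^Q$. We derive a contradiction.

By Lemma 5, the first $H$ stages of size $\gamma_0$ end by time $\tau$. Let $a$ be the largest starting time from which $H$ such stages end by $\tau$. Regularity covers every starting time, so this retrospective choice is allowed. By maximality, step $a+1$ is effective and
$$\Lambda(a,\tau]\le H\Big(\gamma_0+\frac1{2s}\Big)\le H .$$
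Lemmas 3 and 4(a) therefore imply:
$$\text{more than }\Delta_0\text{ clauses are reinforced while settled during }(a,\tau].\tag{5}$$

**Case 1: $s\le1/\gamma_1$.** The clausewise conditional means of the reinforcements in step $t$ sum to at most $Tu_t=Ts\lambda_t$. By (1), there are at most $1.1TsH+11L\le\omega^{2r+4}Q\le\Delta_0$ reinforcements in $(a,\tau]$. This contradicts (5).

In the remaining cases $s>1/\gamma_1$. Then $\lambda_t\le\gamma_1/2$ for all $t$, and $\Lambda(a,\tau]\le2H\gamma_0$. Let $b$ be the largest time with $\Lambda(b,\tau]\ge3H\gamma_0$. It satisfies
$$\Lambda(b,\tau]\le4H\gamma_0,\qquad\Lambda(b,a]\ge H\gamma_0 .$$

**Case 2: some interval of at most $M/\omega$ steps in $(b,\tau]$ has clock at least $2H\gamma_1$.** Shorten this interval so that it begins with an effective step. It contains $H$ consecutive stages of size $\gamma_1$. By Lemmas 4(b) and 3, more than $R$ clauses are unsettled at time $\tau$, a contradiction.

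**Case 3: there is no such interval.** Put $\ell=M\omega^r$. An interval of at most $\ell$ steps in $(b,\tau]$ splits into at most $3\omega^{r+1}$ intervals of at most $M/\omega$ steps. Its clock is therefore at most
$$6H\omega^{r+1}\gamma_1\le\omega^{-r-1}.$$
In particular, $a-b>\ell$.

At time $\tau$, choose $T$ settled clauses for each positive input and call them its *voters*. Exactly $R$ clauses are not voters.

*Step 1: few clauses are open during $[a,\tau]$.* Let $\mu(t)$ be the largest number of open clauses at time $t$ that can each be assigned a negative input on which it fires, with at most $nT$ clauses per input. Choose a maximizing assignment as a function of the state. The number of clauses lifted at their assigned input in the next step is at most $nT$ and has conditional mean at least $\mu(t)/(2M)$.

Fix $t\in[a,\tau]$. By (4), the interval $(t-\ell,t]$ contains at most $m\omega^{-r}$ strikes. By (F1), it contains at most $3Nm$ lifts. Applied stepwise, (1) gives
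$$\sum_{t'=t-\ell}^{t-1}\frac{\mu(t')}{2M}\le3.3Nm+11nTL\le 4Nm.$$
Hence some $t'\in[t-\ell,t)$ has $\mu(t')\le8Nm\omega^{-r}$.

Let $\mathcal O$ be the set of open clauses at time $t'$. By a clausewise application of (1), the number of them struck during $(t',\tau]$ is at most
$$2.2n|\mathcal O|\Lambda(t',\tau]+11L\le|\mathcal O|/2+11L.$$
By (F2), an unstruck member of $\mathcal O$ that becomes a voter for $x$ already fires on $x$ at time $t'$. Assign it a negative neighbour of $x$ on which it fires. Each negative input receives at most $nT$ voters in this way, so
$$\mu(t')\ge|\mathcal O|/2-11L-R .$$

By (F2), every clause that is open at time $t$ belongs to $\mathcal O$ or was struck in $(t',t]$. The number of open clauses at time $t$ is thus at most
$$16Nm\omega^{-r}+22L+2R+m\omega^{-r}\le K\omega^{1-r}.\tag{6}$$

*Step 2: few clauses can move.* Call a clause *mobile* if, between times $a$ and $\tau$, it is struck while open, receives two or more strikes in one step, or is ever dead. Each of these three groups has at most $K\omega^{1-r}$ members:

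- By (1) and (6), the first has at most $2.2nK\omega^{1-r}\Lambda(a,\tau]+11L$.
- A clause receives two or more strikes in step $t$ with probability at most $2n^2\lambda_t/s$. By (1), the second has at most $2.2n^2m\Lambda(a,\tau]/s+11L$.
- For the third, use the stage of size $1/100$ starting at $a$, which contains $\tau$. Mark and enrol each clause when it is first dead, with a contradictory guard. Then $V=0$, and $U\le R$ at time $\tau$. Lemma 2 gives $A\le(R+35nTL)/\kappa$.

So the number $Y$ of mobile clauses is at most $3K\omega^{1-r}$.

A clause that begins to fire on a positive input $x$ during $(a,\tau]$ is mobile. Indeed, all its included literals that are false at $x$ must be struck in that step. Just before the step it is dead, open, or settled at another positive input. In the last case, separation forces at least two strikes.

*Step 3: few settled clauses are reinforced.* Let $\mathcal D$ be the set of positive inputs $x$ with $v(x)<T$ at some time in $[a,\tau]$. Each $x\in\mathcal D$ has a voter that begins to fire on it afterwards. Hence $|\mathcal D|\le Y$.

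A clause reinforced while settled is, at that moment, settled at some $x\in\mathcal D$. If it is not mobile, it cannot become a voter for another input. The number of clauses counted in (5) is therefore at most
$$Y+T|\mathcal D|+R\le3(T+1)K\omega^{1-r}+R\le\Delta_0 .$$
This contradicts (5).

Thus every regular run has $\tau>e^Q$. ∎

### 3.3 Matching Upper Bounds

**Theorem 3.** *Fix $N$ and $T$, and let $n$ be sufficiently large. Consider $n$-bit XOR under uniform sampling, with $s=K^5$. From any starting state:*

*(a) if $m=KT$, then $E\tau\le\exp(O(n^2K))$;*

*(b) if $m=n^{4N+5}K$, then $E\tau\le K^8$.*

*Proof.* In both parts $m=K^{1+o(1)}$. Implied constants may depend on $N$ and $T$.

**Isolating the strikes.** Call a state *clean* if it has no open clause. An open clause is lifted with probability at least $1/(2M)$ per step. By (F1), in the absence of strikes it stays open for at most $4NM$ steps in expectation. Each step contains a strike with probability at most $nm/s$. Hence, with probability $1-o(1)$, a clean state is reached within $K^3$ steps.

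In a clean state before $\tau$, some positive input has $v(x)<T$. A *round* waits for the next strike and then continues until the state is clean.

In an *ideal* round, the first striking step is conditioned to contain exactly one strike, and later strikes are suppressed. Its expected length is at most $2MTs+4NM=O(K^6)$. Given that a step contains a strike, it contains a second with probability at most $2nm/s$. A real round and an ideal round can therefore be coupled to agree except with probability
$$2nm/s+4NMnm/s=K^{-3+o(1)}.\tag{7}$$

In ideal rounds, the struck clause–literal pairs are independent and uniform, and only the struck clause can become open. Suppose it then fires on $\nu$ negative inputs. It fires on at most $\nu$ positive inputs. The first lift or reinforcement it receives is therefore a lift at any specified one of those negative inputs with probability at least
$$\frac{1/(2M)}{\nu/M+\nu/(2M)}=\frac1{3\nu}.$$
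We may thus attach to every strike of every clause an independent *flag*, raised with probability $1/3$. If the flag is raised, this first move is a lift at an independent uniform choice among those $\nu$ inputs.

**Releasing a clause.** Suppose a clause is settled at $x$ while $T$ other clauses remain settled there. Strike its included literal in variable $x_1$ a total of $2N-1$ times.

After at most $N-1$ strikes, this literal is at level 1. While the clause is settled, each further strike opens it. Since $x$ is blocked, the clause is then lifted at the neighbour of $x$ across $x_1$. This restores the literal and raises the excluded literal of every other variable. After at most $N$ such lifts the clause is dead, and the remaining strikes leave it dead.

**Placing a clause.** Call a dead clause *prepared* if one variable $x_i$ is at levels $(1,1)$ and all other literals are at the floor. Any dead clause can be prepared by at most $4nN$ strikes, staying dead throughout.

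From a prepared clause, perform the following *walk* for at most $2N$ strikes. Strike a uniformly chosen literal of $x_i$. If the clause is now settled, stop. Otherwise, lift it at a uniformly chosen negative input on which it fires, which returns $x_i$ to $(1,1)$.

After $k$ lifts, every other variable has weight $2-2N+k$. None of them is contradictory for $k\le2N-1$, and at $k=2N-1$ each has exactly one included literal. The next strike then settles the clause with probability $1/2$. So the walk settles the clause with probability at least $1/2$.

Flipping an even number of input bits preserves the labels and the prepared state. These flips act transitively on the positive inputs. Consequently,
$$P(\text{the walk settles the clause at }x)\ge\frac1{2K}\quad\text{for every positive }x.\tag{8}$$

**Part (a).** From a clean state, release the surplus clauses at every input with more than $T$ settled clauses. Then prepare the dead clauses and place them where votes are missing, which is possible by (8). This prescribes at most $J=8nNm$ rounds, each with one specified strike and at most one specified lift.

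Each prescribed ideal round has conditional probability at least $1/(6nmK)=K^{-2-o(1)}$. By (7) and Markov's inequality, the real round has the prescribed outcome within $K^{10}$ steps with probability at least $K^{-3}$. From any state, the machine therefore converges within $(J+1)K^{10}$ steps with probability at least $K^{-3J}/2$. Repeating this trial proves (a).

**Part (b).** Start in a clean state, and index the ideal rounds by the points of a Poisson process of rate $2nm$. In this auxiliary time, the literals are struck by independent Poisson processes of rate 1. Draw these processes, the flags and the uniform choices in advance. We use three phases, stopping if the machine converges earlier.

*Phase 1, of length $1/n$.* Call an input *crowded* if at least $n^2$ clauses are initially settled there. At least $m/2$ clauses are dead or settled at a crowded input. A clause is unstruck in this phase with probability $e^{-2}$. Thus every crowded input keeps $T$ unstruck clauses, except with probability $Ke^{-\Omega(n^2)}=o(1)$.

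An unstruck dead clause stays dead. A clause at a crowded input receives exactly the $2N-1$ releasing strikes with probability $\Omega(n^{1-2N})$. By Chernoff's bound, $\Omega(mn^{1-2N})$ clauses are dead at the end of the phase, with probability $1-o(1)$.

*Phase 2, of length $2\ln n$.* Consider one of these dead clauses and a contradictory variable $x_i$. With probability $\Omega(n^{-4})$, the two literals of $x_i$ receive exactly the numbers of strikes that bring them to $(1,1)$. Independently, with probability $1-o(1)$, every other literal is struck at least $2N-1$ times. The clause is then prepared.

*Phase 3, of length $1/n$.* For each $k\le2N$, the clause receives exactly $k$ strikes, all on $x_i$ and all with raised flags, with probability $\Omega(n^{-2N})$. It then follows the walk. Summing over the stopping time $k$ of the walk and using (8), the clause finishes the phase settled at a given $x$ with probability $\Omega(n^{-2N}/K)$.

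Given Phase 1, these sufficient events are independent across clauses, since each depends only on the randomness drawn for its own clause. For each $x$, the expected number that occur is
$$\Omega\big(mn^{1-2N}\cdot n^{-4}\cdot n^{-2N}/K\big)=\Omega(n^2).$$
By Chernoff's bound and a union bound, every positive input obtains $T$ settled clauses with probability $1-o(1)$.

With probability $1-o(1)$, the three phases comprise $K^{1+o(1)}$ rounds, agree with the real process by (7), and take at most $K^{7.5}$ steps. This holds from every starting state, so repeating the trial proves (b). ∎

**Remark 1.** For XOR with fixed $N$ and $T$ and with $m=KT$, Theorems 2 and 3 give
$$\log_2\log_2\ \inf_{s\ge1+1/n}E\tau=n+O(\log n).$$
They also show that the least number of spare clauses that permits convergence in time polynomial in $K$ is $K\,n^{\pm O(1)}$. For $T=1$ and $s\ge n$, Theorem 1 shows that no constant multiple of $K$ clauses suffices.

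**Remark 2.** Theorem 2 remains doubly exponential on XOR when $N\le cn^{1/4}$ and $T\le2^{cn/N^2}$, for a small absolute constant $c>0$. It makes no claim for larger $N$ or $T$. Its constants are too large to give numerical estimates for small $n$.

**Remark 3.** If $T=1$ and the classification threshold is 1, a machine that classifies every input correctly has a settled clause at every positive input. The lower bounds then also apply to the first time of exact classification. For $T\ge2$, they concern convergence in the sense of [2], and the machine might classify correctly earlier.

## 4 Conclusions

Providing $T$ clauses per sub-pattern ensures eventual convergence on $n$-bit XOR, but the time required is doubly exponential in $n$ for every granularity $s\ge1+1/n$. While some sub-patterns are being completed, the blocked ones keep losing clauses. A factor of $\mathrm{poly}(n)$ more clauses, together with a large $s$, removes one exponential. Whether much deeper automata or clauses of negative polarity can replace these spare clauses remains open.

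## Appendix: Proof of Inequality (1)

We have $e^{0.1}-1\le0.11$ and $1-e^{-0.1}\ge1/11$. By convexity on $[0,c]$, conditionally on the past,
$$E\,e^{\xi_k/(10c)}\le e^{0.11p_k/c},\qquad E\,e^{-\xi_k/(10c)}\le e^{-p_k/(11c)}.$$
Hence
$$\exp\sum_k\Big(\frac{\xi_k}{10c}-\frac{0.11p_k}{c}\Big)\qquad\text{and}\qquad\exp\sum_k\Big(\frac{p_k}{11c}-\frac{\xi_k}{10c}\Big)$$
are non-negative supermartingales starting at 1. By the maximal inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$. Taking logarithms and rearranging gives (1). ∎
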